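\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\no{\noindent}
\def\SA{\mathcal{S}_A}
\def\SB{\mathcal{S}_B}
\def\mU{\mathcal{U}}
\def\mC{\mathcal{C}}
\def\mG{\mathcal{G}}
\def\T{^{\intercal}}
\def\eps{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\head}[1]{\bigskip\no{\bf #1}\par\medskip\no}
\newcommand{\rf}{\par\no\hangindent1em}

\begin{document}

\begin{center}
{\large\bf Limits of Data Compression for Doubly Robust Inference\\
with Non-probability Samples and Many Binary Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule

{\small
\begin{quotation}
\no
The doubly robust estimator of Chen, Li and Wu uses unit records from both a non-probability sample, of size of order $n$, and a reference survey. We study how far either file can be compressed if the holder of the other must still estimate the population mean at the root-$n$ rate. We assume $p$ well-conditioned binary covariates with $p\to\infty$ and $p\le n^{1/3}$, a binary response, $\ell_1$-bounded coefficients, propensity scores of a common order, and a simple random reference sample of size at least $n$. One message and one reply, each of $O(p\log n)$ bits, are enough. Without the reply, if $p\ge n^{\delta}$ and the outcome model has a logit, probit or log link, every adequate summary of the reference survey needs order $np$ bits, the size of $n$ raw records. The same bound holds for a summary of the non-probability sample when the reference sampling fraction tends to zero. For $p=(\log n)^{\rho}$ with $\rho>1$, we find the exact power of $n$ in the length of the shortest summary. For the reference survey this power depends on the link, and it is attained by low-order tables together with a subsample.

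\vspace{0.3cm}

\no
KEY WORDS \ Calibration, communication complexity, control totals, lower bound, mass imputation, microdata, propensity score.
\end{quotation}
}

\hrule

\head{1. INTRODUCTION}
Statistical agencies have long issued two kinds of products from the same survey: tables of estimated totals and files of unit records. Classical adjustment methods such as calibration (Deville and S\"arndal, 1992) need only the tables. This is one reason for their wide use, since access to unit records is often restricted.

Chen, Li and Wu (2020) showed how a reference probability sample can correct the selection bias of a non-probability sample. Their estimator of the population mean is doubly robust: it is valid if either a logistic model for participation or a regression model for the response is correct. It is computed from the unit records of both samples. The two files usually have different owners, whom we call the {\em agency} and the {\em vendor}.

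Both working models are parametric, so one might expect a short summary to do the work of a file. For each model separately this is true. Under the propensity score model, the agency can publish one control total per covariate and the vendor can calibrate. Under the regression model, the vendor can publish the fitted coefficients and the agency can carry out mass imputation (Kim et al., 2021). The two summaries, however, travel in opposite directions. A doubly robust procedure based on a single release has to cover both models in the same direction.

We show that this can rule out compression by more than a constant factor. Let $n$ be the nominal size of the non-probability sample, and let the reference be a simple random sample of at least that size. We work with $p\le n^{1/3}$ binary covariates, under the boundedness and positivity conditions of Section 2.1. If the recipient of the first message may reply, $O(p\log n)$ bits give doubly robust root-$n$ estimation. If no reply is allowed, $p$ grows as a power of $n$, and the link is logit, probit or log, the agency must send order $np$ bits, even when it holds a census. The vendor faces the same bound when the reference sampling fraction tends to zero. These bounds apply to every estimator and every form of release, including tables, fitted models and synthetic data. We also find the optimal exponent when $p$ is a power of $\log n$. With $p=(\log n)^2$, the agency's shortest release has $n^{1/3+o(1)}$ bits for a log link, $n^{1/2+o(1)}$ for a probit link and $n^{1+o(1)}$ for a logit link.

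Section 2 sets up the problem and reviews related bounds. Section 3 treats the cases in which short messages work. The main results are in Section 4, and Section 5 discusses their scope. All proofs are collected in the Appendix.

\head{2. TWO SAMPLES AND TWO DATA HOLDERS}
{\bf 2.1 \ The Population and the Working Models}

\medskip\no
Unit $i$ of the population $\mU=\{1,\dots,N\}$ has covariates $x_i=(1,z_i\T)\T$, with $z_i\in\{-1,1\}^p$, and a response $y_i\in\{0,1\}$. The target is $\mu_y=N^{-1}\sum_i y_i$. Given the population, units join the non-probability sample $\SA$ independently, with propensity scores $\pi_i=\pi(x_i)$. The vendor observes $\{(i,x_i,y_i):i\in\SA\}$. The agency observes $\{(i,x_i):i\in\SB\}$, where $\SB$ is an independent simple random sample of size $n_B\ge n$, drawn without replacement. Neither party is told which units belong to the other sample.

Put $f=n/N$ and $w(t)=f+(1-f)e^{-t}$. The two working models are as follows.
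\begin{itemize}
\item[{\bf $q$:}] The $y_i$ are arbitrary fixed values, and $\pi_i=f/w(x_i\T\theta_0)$ with $\|\theta_0\|_1\le1$. Equivalently, ${\rm logit}\,\pi_i={\rm logit}\,f+x_i\T\theta_0$.
\item[{\bf $\xi$:}] The function $\pi(\cdot)$ is unspecified, and the $y_i$ are independent Bernoulli variables with means $\phi(x_i\T\beta_0)$, where $\|\beta_0\|_1\le1$.
\end{itemize}
We consider four known links: logit, $\phi(t)=1/(1+e^{-t})$; probit, $\phi(t)=\Phi(t)$; log, $\phi(t)=e^{t-1}$; and identity, $\phi(t)=(1+t)/2$. Both models include the regularity conditions {\bf C1}--{\bf C3} of the Appendix. These require that $p\to\infty$, $p\le n^{1/3}$ and $f\le1/4$, that each $\pi_i$ is within a factor of three of $f$, and that the covariates are well conditioned.

\head{2.2 \ Messages and Earlier Bounds}
In a {\em procedure}, the parties exchange binary strings of prescribed lengths, after which one of them reports an estimate $\hat\mu$. Both know $N$, $n$, $n_B$ and $p$. They may use common random numbers and unlimited computation. A procedure is {\em one-way} if there is a single message and its recipient reports the estimate. It is {\em root-$n$} for a model if there is a constant $C_0\ge1$ such that, for all large $n$,
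\[
P\big(|\hat\mu-\mu_y|>C_0n^{-1/2}\big)\le0.05 \tag{2.1}
\]
throughout that model. We call it {\em doubly robust} if it is root-$n$ for both $q$ and $\xi$.

Yang, Kim and Song (2020) studied doubly robust estimation with many covariates when both files are available. Han et al.\ (2021) constructed doubly robust estimators from summaries, which pass first from a target site to source sites and then onward from those sites. The short protocols of Section 3 are of this kind, and we do not claim the idea as new.

The closest lower bounds come from computer science. Liberty et al.\ (2016) proved that a summary from which any given low-order marginal frequency can be recovered to within $\eps$ needs order $p/\eps^2$ bits, up to an iterated logarithm, when $1/\eps$ is at most a suitable power of $p$. Li, Wang and Woodruff (2019) obtained this order up to logarithmic factors for sums of powers of linear forms. Gopalan et al.\ (2025, Theorem 6.1) obtained it for parities of unrestricted order. In these problems the recipient holds only a query. Here the recipient also holds order $n$ or more records, from a covariate distribution within a constant factor of the sender's, and the samples may share units. Those records can already carry order $np$ bits about the sender's distribution. It is therefore not enough to count how much the recipient knows at the end.

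Polynomial summaries for generalized linear models were proposed by Huggins, Adams and Broderick (2017). Chen et al.\ (2026) combined low-degree moments with selected data points to obtain nearly tight space bounds for sums of exponential kernels. Theorem 3 uses the same type of combination.

\head{3. WHEN SHORT MESSAGES SUFFICE}
Write $\av{g}{A}=n^{-1}\sum_{i\in\SA}g_i$, $\av{g}{B}=n_B^{-1}\sum_{i\in\SB}g_i$ and $\av{g}{U}=N^{-1}\sum_{i\in\mU}g_i$. The first doubly robust estimator of Chen, Li and Wu (2020) has the form $\hat\mu(\hat\theta,\hat\beta)$, where
\[
\hat\mu(\theta,\beta)=\av{w(x\T\theta)\{y-\phi(x\T\beta)\}}{A}+\av{\phi(x\T\beta)}{B}. \tag{3.1}
\]
Define $\hat\theta_{\rm PL}$, $\hat\theta_{\rm CAL}$ and $\hat\beta$ by minimizing, over the $\ell_1$ ball of radius two, the convex functions whose gradients are respectively
\[
\av{x/w(x\T\theta)}{B}-\av{x}{A},\qquad
\av{x}{B}-\av{w(x\T\theta)x}{A},\qquad
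\av{\{\phi(x\T\beta)-y\}x}{A}. \tag{3.2}
\]
Apart from the constraint, the first is their pseudo-likelihood estimator. It depends on $\SA$ only through $\av{x}{A}$. The second is a calibration estimator, as in Kim and Haziza (2014), and depends on $\SB$ only through $\av{x}{B}$.

\medskip\no
{\bf Theorem 1.} {\em Assume {\bf C1}--{\bf C3} and any of the four links.
\begin{itemize}
\item[(a)] There is a one-way procedure from the agency that is root-$n$ for $q$, and one from the vendor that is root-$n$ for $\xi$, each using $O(p\log n)$ bits.
\item[(b)] Whichever party speaks first, there is a doubly robust procedure with one message and one reply, each of $O(p\log n)$ bits.
\item[(c)] Every doubly robust procedure, with any number of messages, uses at least a constant multiple of $p$ bits.
\end{itemize}}

\head{4. ONE-WAY RELEASE}
{\bf 4.1 \ Polynomially Many Covariates}

\medskip\no
Our main result concerns the two directions left out of Theorem 1(a).

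\medskip\no
{\bf Theorem 2.} {\em Assume {\bf C1}--{\bf C3}, and let $p\ge n^\delta$ for a fixed $\delta>0$. The following bounds hold for all large $n$, with $c>0$ depending only on $\delta$, $C_0$ and the link.
\begin{itemize}
\item[(a)] For the logit, probit and log links, every one-way procedure from the agency that is root-$n$ for $\xi$ uses at least $cnp$ bits. This holds for every $n_B$, including $n_B=N$.
\item[(b)] If $n_B/N\to0$, every one-way procedure from the vendor that is root-$n$ for $q$ uses at least $cnp$ bits.
\end{itemize}
In either direction, some doubly robust one-way procedure uses $O(np)$ bits.}

\medskip
Under these conditions, releasing $n$ raw records is optimal up to a constant, and a single reply shortens the exchange by a factor of order at least $n/\log n$. The difficulty does not come from extreme weights or large coefficients. In the examples behind the theorem, the correct working model has only a bounded number of nonzero coefficients.

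The two parts have different causes. In (a), the vendor's sample reveals a great deal about the population, but selection erases the one feature that the regression needs. The agency does not know which feature has been erased. In (b), the response depends weakly on one interaction. The vendor cannot tell it from the many interactions that look equally large by chance, and only the agency's data show which one matters.

\head{4.2 \ Fewer Covariates and the Role of the Link}
With fewer covariates, some compression is possible. Let $e_k(g)$ be the error of best uniform approximation to $g$ on $[-2,2]$ by polynomials of degree $k$. For independent random signs $U_1,\dots,U_k$, define
\[
g_{[k]}=E\Big\{g\Big(\frac{U_1+\dots+U_k}{k}\Big)U_1\cdots U_k\Big\},
\qquad D_k=\sum_{j\le k}\binom pj .
\]
When the agency sends, put $e_k=e_k(\phi)$ and $A_k=|\phi_{[k]}|$. When the vendor sends, put $e_k=e_k(w)$ and $A_k=(4k)^{-k}$.

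\medskip\no
{\bf Theorem 3.} {\em Assume {\bf C1}--{\bf C3}, and let $k$ depend on $n$ in any way. The following hold in either direction and for any of the four links.
\begin{itemize}
\item[(a)] If $k\ge1$, there is a doubly robust one-way procedure using $O\{D_k\log(nD_k)+np\,e_k^2\}$ bits.
\item[(b)] If $k$ is odd and $3\le k\le p/4$, every doubly robust one-way procedure uses at least
\[
c\min\big\{(p/(4k))^{k-1},\ nA_k^2\big\}-1
\]
bits for all large $n$, where $c>0$ depends only on $C_0$.
\end{itemize}}

\no
The release in (a) consists essentially of all $k$-way tables and about $ne_k^2$ randomly chosen records. The two bounds meet in the following cases.

\medskip\no
{\bf Corollary.} {\em Assume {\bf C1}--{\bf C3}, and consider doubly robust one-way procedures.
\begin{itemize}
\item[(i)] If $p=n^{o(1)}$, then $o(np)$ bits suffice in either direction. Thus the growth condition in Theorem 2 is necessary.
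\item[(ii)] If $p=(\log n)^{\rho+o(1)}$ with $\rho>1$, then $n^{\kappa+o(1)}$ bits suffice and $n^{\kappa-o(1)}$ bits are necessary, where $\kappa$ is given in Table 1.
\item[(iii)] For the logit link, the agency needs $n^{1-o(1)}$ bits if $p/\log n\to\infty$, while $n^{o(1)}$ bits suffice if $p/\log n\to0$.
\end{itemize}}

\begin{center}
Table 1: Exponent of the Shortest Release When $p=(\log n)^{\rho+o(1)}$

\medskip
\begin{tabular}{llcc}
\hline
Sender & Outcome link & $\kappa$ & Value at $\rho=2$\\
\hline
Agency & identity & $0$ & $0$\\
Agency & log & $(\rho-1)/(\rho+1)$ & $1/3$\\
Agency & probit & $(\rho-1)/\rho$ & $1/2$\\
Agency & logit & $1$ & $1$\\
Vendor & any of the four & $(\rho-1)/(\rho+1)$ & $1/3$\\
\hline
\end{tabular}
\end{center}

The application in Chen, Li and Wu (2020) uses a linear model for one response and logistic models for the other six. Their estimator treats the two cases alike. For the size of the agency's release, the two links lie at opposite ends of Table 1.

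\head{5. ADDITIONAL REMARKS}
The lower bounds remain valid for any larger class of covariates, responses or reference designs that contains ours. Theorems 1, 2(a) and 3 allow the sampling fractions to have positive limits, as in Chen, Li and Wu (2020).

Theorem 2(b) does need a restriction on the overlap. If $n/N$ is bounded away from zero, the vendor can list the participants and their responses in $2N=O(n)$ bits. The agency can then treat $\SA\cap\SB$ as a non-probability sample of order $n$ from the population $\SB$. Lemma 1 below, whose proof does not depend on the particular constants in {\bf C1}--{\bf C3}, gives a root-$n$ estimator of the mean of $y$ over $\SB$, and hence of $\mu_y$.

The results are asymptotic and concern the worst case. Our constants are much too small to prescribe a file size for a particular survey. We have not found the exact exponent for the logit link when $p/\log n$ has a finite positive limit, and a factor $\log n$ separates parts (b) and (c) of Theorem 1. The results do favor one arrangement for restricted data: a service that evaluates a submitted model on the reference file can support doubly robust estimation with far less output than a fixed release.

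\head{APPENDIX}
{\bf A.1 \ Regularity Conditions}

\begin{itemize}
\item[{\bf C1}] As $n\to\infty$, we have $p\to\infty$, $p\le n^{1/3}$, $n\le n_B\le N$ and $f=n/N\le1/4$.
\item[{\bf C2}] For every unit, $f/3\le\pi_i\le3f$.
\item[{\bf C3}] The eigenvalues of $\av{xx\T}{U}$ lie in $[1/4,4]$.
\end{itemize}
Conditions {\bf C2} and {\bf C3} play the roles of Conditions C5 and C6 of Chen, Li and Wu (2020). Under $q$, condition {\bf C2} is automatic. Below, $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|$ is the Euclidean norm, and all $O_p$ statements are uniform over the model. Mutual information $I$ is measured in nats, so a message $\Pi$ of $b$ bits has entropy at most $b$.

\head{A.2 \ Three Lemmas}
{\bf Lemma 1.} {\em Let $\hat\theta$ be $\hat\theta_{\rm PL}$ or $\hat\theta_{\rm CAL}$. Under either model, $\hat\mu(\hat\theta,\hat\beta)-\mu_y=O_p(n^{-1/2})$. This remains true under $q$ if $\phi$ is replaced by zero in (3.1), and under $\xi$ if $w$ is replaced by zero in (3.1).}

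\medskip\no
{\em Proof.} For a nonrandom function $g$ of the observed variables,
\[
{\rm Var}\av{g}{A}\le3n^{-1}E\av{g^2}{U},\qquad {\rm Var}\av{g}{B}\le n^{-1}\av{g^2}{U}. \tag{A.1}
\]
Hence $\av{xx\T}{A}$ and $\av{xx\T}{B}$ are within $O_p(p/\sqrt n)=o_p(1)$ of their expectations in Frobenius norm. With probability tending to one, their eigenvalues lie in $[c,C]$ and $|\SA|\le4n$.

Each criterion $\ell(\gamma)$ in (3.2) is a linear function of $\gamma$ plus $\av{G(x\T\gamma)}{A}$ or $\av{G(x\T\gamma)}{B}$. On $[-2,2]$ we have $c\le G''\le C$ and $|G'''|\le C$, uniformly in $f\le1/4$. Let $\hat\gamma$ and $\gamma^*$ minimize $\ell$ and $E\ell$ on the ball, and put $\Delta=\hat\gamma-\gamma^*$. Strong convexity and the two optimality conditions give
\[
c\|\Delta\|^2\le\{\nabla\ell(\hat\gamma)-\nabla\ell(\gamma^*)\}\T\Delta
\le\|\nabla\ell(\gamma^*)-E\nabla\ell(\gamma^*)\|\,\|\Delta\| .
\]
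By (A.1), $\|\Delta\|=O_p(\sqrt{p/n})$, whether or not the working model is correct.

Suppose that the working model for $\gamma$ is correct. Its expected gradient vanishes at the true parameter, which is therefore $\gamma^*$. Since $\|\Delta\|_1=O_p(p/\sqrt n)$, the constraint is inactive with probability tending to one. Let $a$ be a nonrandom vector with $\|a\|\le C$, and put $\Sigma=E\nabla^2\ell(\gamma^*)$ and $a_0=\Sigma^{-1}a$. Expanding $a_0\T\nabla\ell(\hat\gamma)=0$ gives
\[
-a\T\Delta=a_0\T\nabla\ell(\gamma^*)+a_0\T\{\nabla^2\ell(\gamma^*)-\Sigma\}\Delta
+O_p\big(\max_i|a_0\T x_i|\,\|\Delta\|^2\big).
\]
By (A.1) and {\bf C3}, the three terms are $O_p(n^{-1/2})$, $O_p(p/n)$ and $O_p(p^{3/2}/n)$. Thus
\[
a\T\Delta=O_p(n^{-1/2}). \tag{A.2}
\]

Now expand (3.1) at $(\theta^*,\beta^*)$. The second-order remainder is $O_p(p/n)$. The gradient is within $O_p(\sqrt{p/n})$ of its expectation $(a_\theta,a_\beta)$, so
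\[
\hat\mu(\hat\theta,\hat\beta)=\hat\mu(\theta^*,\beta^*)+a_\theta\T(\hat\theta-\theta^*)+a_\beta\T(\hat\beta-\beta^*)+O_p(p/n).
\]
Both $a_\theta$ and $a_\beta$ have the form $\av{gx}{U}$ with $g$ bounded, so their norms are bounded by {\bf C3}. Under $q$ we have $a_\beta=0$, and (A.2) applies to $\hat\theta$. Under $\xi$ we have $a_\theta=0$, and (A.2) applies to $\hat\beta$. In both cases $\hat\mu(\theta^*,\beta^*)-\mu_y$ has mean zero and variance $O(1/n)$. The same steps prove the last assertion. \hfill$\Box$

\medskip\no
{\bf Lemma 2.} {\em Let $\alpha=0$, $1/2$ and $1$ for the logit, probit and log links, respectively. For odd $k\ge3$,
\[
|\phi_{[k]}|\ge c^kk^{-\alpha k},\qquad e_k(\phi)\le C^kk^{-\alpha k},\qquad e_k(w)\le C^kk^{-k}.
\]}

\no
{\em Proof.} For the log link, $\phi_{[k]}=e^{-1}\sinh^k(1/k)\ge e^{-1}k^{-k}$. Taylor's theorem gives the upper bounds for this link and for $w$. For the logit link, $e_k(\phi)\le1$. The probit function is entire and is bounded by $1+\sqrt k\,e^{k/2}$ on the circle of radius $\sqrt k$. Cauchy's estimates then bound its Taylor remainder on $[-2,2]$ by $C^kk^{-k/2}$.

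For the remaining lower bounds, Fourier inversion gives
\[
\phi(t)=\frac12+\frac1\pi\int_0^\infty\sin(tu)\frac{\chi(u)}{u}\,du,
\]
where $\chi(u)=\pi u/\sinh(\pi u)$ for the logit link and $\chi(u)=e^{-u^2/2}$ for the probit link. For odd $k$ it follows that
\[
|\phi_{[k]}|=\frac1\pi\Big|\int_0^\infty\sin^k(u/k)\frac{\chi(u)}u\,du\Big| .
\]
Since $\chi$ is positive and decreasing, the integrals over successive intervals of length $\pi k$ alternate in sign and decrease in size. The second is at most half of the first, because $u/(u+\pi k)\le1/2$ on $[0,\pi k]$. The whole integral is therefore at least half of the first. Restrict the first to $[u_0/2,u_0]$, with $u_0=k$ for the logit link and $u_0=\sqrt k$ for the probit link. There $\sin(u/k)\ge u_0/(4k)$ and $\chi(u)\ge c^k$, which proves the bounds. \hfill$\Box$

\medskip\no
{\bf Lemma 3.} {\em Let $H$ be an $M\times M$ Hadamard matrix, let $s$ be uniform on $\{-1,1\}^M$, and put $Z(s)=M^{-1/2}Hs$. Let $W$ be jointly distributed with $s$. Suppose that for each coordinate $a$ there is an estimator $\hat Z_a$, conditionally independent of $s$ given $W$, with $P(|\hat Z_a-Z_a|>0.01)\le1/16$. Then
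\[
\sum_{h=1}^ME\{E(s_h\mid W)^2\}\ge M/400 .
\]}

\no
{\em Proof.} We have $EZ_a^2=1$ and $EZ_a^4\le3$, so $E|Z_a|\ge3^{-1/2}$ by H\"older's inequality. Also
\[
Z_a\,{\rm sign}(\hat Z_a)\ge|Z_a|-0.02-2|Z_a|\,1\{|\hat Z_a-Z_a|>0.01\}.
\]
By the Cauchy--Schwarz inequality, the right side has mean at least $3^{-1/2}-0.52>1/20$. Conditional independence gives $E|E(Z_a\mid W)|\ge1/20$. Square this, sum over $a$, and use the orthogonality of $M^{-1/2}H$. \hfill$\Box$

\head{A.3 \ Populations Used in the Lower Bounds}
Put $\eps=C_0n^{-1/2}$. In each lower bound we draw the population units independently from a law that may depend on hidden parameters. Let $\bar\mu$ be the mean of $y$ under that law. With probability tending to one, the eigenvalues of $E(xx\T)$ under that law will lie in $[1/3,3]$. The matrix $\av{xx\T}{U}$ differs from it by $O_p(p/\sqrt N)$, so {\bf C3} fails with probability $o(1)$. Chebyshev's inequality gives $P(|\mu_y-\bar\mu|>5\eps)\le1/400$. Hence (2.1) implies, for all large $n$,
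\[
P(|\hat\mu-\bar\mu|>6\eps)\le1/16 . \tag{A.3}
\]
We may assume that all random numbers used by the procedure are common to both parties.

\medskip\no
{\em The base law.} Fix an odd $k$ with $3\le k\le p/4$ and a power of two $M\le(p/(4k))^{k-1}$. We can write $M=m_1\cdots m_{k-1}$, where each $m_l$ is a power of two not exceeding $p/(2k)$. Split $z=(u,v)$, where $u$ consists of $k-1$ blocks of lengths $m_l$, and $v$ has length $r\ge p/2$. The coordinates in $u$ serve as an address and those in $v$ carry information, a device also used by Liberty et al.\ (2016).

Let $H_l$ be a Hadamard matrix of order $m_l$. Under the law $P_0$, block $l$ is a uniformly chosen column of $H_l$ multiplied by a random sign, $v$ is uniform on $\{-1,1\}^r$, and all these choices are independent. Then $E_0(xx\T)$ is the identity matrix. The vector $u$ determines the list $h$ of chosen columns, which we call the {\em cell}, and the product $\sigma$ of the $k-1$ signs. There are $M$ cells, indexing the columns of $H=H_1\otimes\dots\otimes H_{k-1}$.

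A row index $a$ of $H$ selects one coordinate from each block. For $J=(a,j)$ with $j\le r$, let $t_J$ be the average of these $k-1$ coordinates and $v_j$. Their product is $\psi_J=\sigma H_{ah}v_j$. Given $h$, the $k$ coordinates are independent random signs under $P_0$, so $E_0\{g(t_J)\psi_J\mid h\}=g_{[k]}$ for any $g$. Consequently, for $s\in\{-1,1\}^M$,
\[
E_0\{g(t_J)\sigma v_js_h\}=g_{[k]}M^{-1/2}Z_a(s). \tag{A.4}
\]
Encoding signs through a Fourier coefficient in this way is related to the method of Li, Wang and Woodruff (2019).

\medskip\no
{\em A logistic selection mechanism.} Put $d=k\log\cosh\{1/(2k)\}\le1/(8k)$ and $w_J=w(d-t_J/2)$. Then $E_0w_J=1$ and $1/e\le w_J\le e$. Suppose the covariates have density $w_J$ with respect to $P_0$, and $\pi=f/w_J$. This satisfies model $q$, since $d+1/2\le1$. Each unit participates with probability $f$, and the covariates of participants have law $P_0$, whatever $J$ is. For $g(t)=w(d-t/2)$, the coefficient $g_{[k]}$ equals
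\[
\zeta_k=(1-f)\tanh^k\{1/(2k)\}\ge(4k)^{-k}. \tag{A.5}
\]

\head{A.4 \ Proof of Theorem 1}
Round every transmitted number toward zero to a multiple of $n^{-2}$. When $|\SA|\le4n$, the numbers below are bounded and take $O(\log n)$ bits each. By the strong convexity shown in Lemma 1, rounding moves each minimizer by $O_p(\sqrt p\,n^{-2})$. It therefore changes (3.1) by $O_p(pn^{-2})$.

For (a), the agency sends $\av{x}{B}$ and the vendor reports $\av{w(x\T\hat\theta_{\rm CAL})y}{A}$. In the other direction, the vendor sends $\hat\beta$ and the agency reports $\av{\phi(x\T\hat\beta)}{B}$.

For (b), if the vendor speaks first, it sends $\hat\beta$ and $\av{x}{A}$. The agency replies with $\hat\theta_{\rm PL}$ and the second term of (3.1). If the agency speaks first, it sends $\av{x}{B}$. The vendor replies with $\hat\beta$ and the first term of (3.1), computed with $\hat\theta_{\rm CAL}$. Lemma 1 applies to all four procedures.

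For (c), we use the following theorem of Chakrabarti and Regev (2012). If two parties hold $s,t\in\{-1,1\}^p$, any randomized protocol that distinguishes $s\T t\ge\sqrt p$ from $s\T t\le-\sqrt p$ with probability at least $2/3$ uses at least $cp$ bits.

Let $z$ have density $1+(1-f)\,{\rm sign}(s\T z)/2$ with respect to the uniform law. Let $\pi$ be $f$ divided by this density, and let $y$ have conditional mean $\phi(t\T z/p)$. This satisfies $\xi$. The covariates of participants are uniform, so they can be generated from common random numbers, together with $\SA$ and $\SB$. The holder of $s$ generates the other covariates, and the holder of $t$ generates the responses in $\SA$. The two can therefore simulate the procedure. With expectations taken under the uniform law, Taylor expansion and the symmetry $z\mapsto-z$ give
\[
\bar\mu=E\phi(t\T z/p)+\frac{1-f}2\,\phi'(0)\,\frac{s\T t}{p^2}\,E\Big|\sum_jz_j\Big|+O(p^{-3/2}).
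\]
The first term does not depend on $s$ or $t$. When $|s\T t|\ge\sqrt p$, the second has the sign of $s\T t$ and size at least $c/p$, which dominates both $p^{-3/2}$ and $\eps$. By (A.3), the procedure distinguishes the two cases. \hfill$\Box$

\head{A.5 \ Proof of Theorem 2}
The upper bound is Theorem 3(a) with $k=1$, proved in A.6. For the lower bounds, fix an odd $k\ge3$ with $\delta(k-1)>2$. Let $\Pi$ be the message and $b$ its length.

\medskip\no
{\bf Part (a).} Let $M$ be the largest power of two not exceeding $\phi_{[k]}^2/(1200\eps)^2$. By Lemma 2, $n/M$ is bounded. Also $M\le(p/(4k))^{k-1}$ for large $n$.

\medskip\no
{\em Step 1: the population.} Let $s=(s_{hj})$ be an $M\times r$ matrix of independent random signs. Given $s$, draw the covariates from the density
\[
\prod_{j=1}^r(1+\sigma v_js_{hj}/2)
\]
with respect to $P_0$. Because there are at least two address blocks, $E(xx\T\mid s)$ differs from the identity only in the entries $E(v_jv_{j'}\mid s)=(4M)^{-1}\sum_hs_{hj}s_{hj'}$ with $j\ne j'$. Their sum of squares has mean at most $p^2/(16M)\to0$.

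In experiment $J=(a,j)$, the responses have conditional mean $\phi(t_J)$ and the propensity scores are
\[
\pi_{ij}=f/(1+\sigma_iv_{ij}s_{h_ij}/2)\in[2f/3,\,2f].
\]
This satisfies $\xi$ and {\bf C2}. The joint law of $s$ and the agency's data does not depend on $J$. By (A.4),
\[
\bar\mu=E_0\phi(t_J)+\tfrac12\phi_{[k]}M^{-1/2}Z_a(s_{\cdot j}).
\]
By (A.3) and the choice of $M$, the vendor can estimate $Z_a(s_{\cdot j})$ to within $0.01$ with probability at least $15/16$.

Let $W_j$ consist of $\Pi$, the common random numbers, $\SA$ and the covariates in $\SA$. The law of $(s,W_j)$ does not depend on $a$, and the observed responses are independent of $s$ given $W_j$. With $\hat s_{hj}=E(s_{hj}\mid W_j)$, Lemma 3 applied to each column gives
\[
\sum_{h,j}E(s_{hj}\hat s_{hj})=\sum_{h,j}E\hat s_{hj}^2\ge rM/400. \tag{A.6}
\]

\no
{\em Step 2: a common coupling.} We realize all $r$ selection mechanisms on one probability space. Form a set $\mC$ of candidates by including each unit independently with probability $2f$. For $i\in\mC$ and $j\le r$, draw conditionally independent Bernoulli variables $R_{ij}$ with means $\pi_{ij}/(2f)$. The sample under mechanism $j$ is $\{i\in\mC:R_{ij}=1\}$.

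Let $\omega$ consist of the common random numbers, $\SB$, $\mC$ and all the addresses $u_i$. Let $\mU_h$ be the set of units in cell $h$, and define
\[
F_{hj}=(v_{ij},R_{ij})_{i\in\mU_h\cap\mC},\qquad
X_{hj}=\big(s_{hj},\,(v_{ij})_{i\in\mU_h},\,F_{hj}\big),\qquad
\mG=\big(\omega,(F_{hj})_{h,j}\big).
\]
The $X_{hj}$ are independent given $\omega$. They remain independent given $\mG$, because each $F_{hj}$ is a component of $X_{hj}$. As in the direct-sum method of Bar-Yossef et al.\ (2004), the chain rule gives
\[
\sum_{h,j}I_{hj}\le b,\qquad\mbox{where } I_{hj}=I(\Pi;X_{hj}\mid\mG). \tag{A.7}
\]
Each $W_j$, and hence each $\hat s_{hj}$, is a function of $(\Pi,\mG)$.

\medskip\no
{\em Step 3: a change of measure in one cell.} The variable $\mG$ itself carries information about $s_{hj}$. We remove this information without changing what the vendor sees. Fix $(h,j)$ and put
\[
L=\prod_{i\in\mU_h\cap\mC}R_{ij}\ \prod_{i\in\mU_h\setminus\mC}\frac{1-\pi_{ij}}{1-2f},
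\qquad Q=1\{|\mU_h|\le800N/M\}.
\]
Markov's inequality gives $P(Q=0)\le1/800$. Since $(1-2f)^{-1}\le e^{4f}$, we have $0\le LQ\le\Lambda$, where $\Lambda=\exp(3200n/M)$ is bounded.

Condition on $s$, all covariates, $\SB$ and the common random numbers. This fixes $\Pi$ and $Q$. After weighting by $L$, a unit of $\mU_h$ is a non-candidate with probability $1-\pi_{ij}$, an accepted candidate with probability $\pi_{ij}$, and never a rejected candidate. Units remain independent. The sample under mechanism $j$ therefore has its original law, and
\[
E(Qs_{hj}\hat s_{hj})=E(LQs_{hj}\hat s_{hj}). \tag{A.8}
\]

We next show that
\[
E(Ls_{hj}\mid\mG)=0. \tag{A.9}
\]
By conditional independence, it suffices to condition on $(\omega,F_{hj})$. Given $(\omega,s_{hj})$, each value of $v_{ij}$ has probability $(1+\sigma_iv_{ij}s_{hj}/2)/2$. The product of this probability and $\pi_{ij}$ is $f/2$. Thus, for any value $F$ of $F_{hj}$ in which all the $R_{ij}$ equal one,
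\[
E\big(L\,1\{F_{hj}=F\}\mid\omega,s_{hj}\big)
=4^{-|\mU_h\cap\mC|}\Big(\frac{1-f}{1-2f}\Big)^{|\mU_h\setminus\mC|}.
\]
For other values of $F$ the left side is zero. Neither expression depends on $s_{hj}$, which is uniform given $\omega$. This proves (A.9).

\medskip\no
{\em Step 4: conclusion.} The variable $LQs_{hj}$ is a function of $(\mG,X_{hj})$ and is bounded by $\Lambda$. The variable $\hat s_{hj}$ is a function of $(\mG,\Pi)$ and is bounded by one. If $\Pi$ and $X_{hj}$ were independent given $\mG$, their product would have mean zero by (A.9). Pinsker's inequality therefore bounds the right side of (A.8) by $\Lambda\sqrt{2I_{hj}}$, and so
\[
E(s_{hj}\hat s_{hj})\le1/800+\Lambda\sqrt{2I_{hj}} .
\]
Summing, and using (A.6), (A.7) and the Cauchy--Schwarz inequality, we obtain $rM/800\le\Lambda\sqrt{2rMb}$. Hence $b\ge rM/\{2(800\Lambda)^2\}\ge cnp$.

\bigskip\no
{\bf Part (b).} Now let $M$ be the largest power of two not exceeding $(p/(4k))^{k-1}$, so that $M/n^2\to\infty$. Put $\tau=26\eps/\zeta_k$. By (A.5), $n\tau^2$ is bounded. We reduce to detecting a weak planted correlation, a problem studied under other communication constraints by Dagan and Shamir (2018).

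\medskip\no
{\em Step 1: a family of tests.} For each $J$, use the covariate density $w_J$ and the propensity score $f/w_J$ of A.3. Under the null hypothesis, $P(y=1\mid x)=1/2$. Under the alternative, $P(y=1\mid x)=(1+\tau\psi_J)/2$. Both give populations in $q$, and their values of $\bar\mu$ differ by $\tau\zeta_k/2=13\eps$. By (A.3), the two laws of $\hat\mu$ are at total variation distance at least $7/8$.

Let $\omega$ now consist of the common random numbers, $\SA$, $\SB$, $(u_i,y_i)_{i\in\SA}$ and $(v_i)_{i\in\SA\cap\SB}$. Beyond $(\Pi,\omega)$, the agency sees only covariates of nonparticipants, whose conditional law is the same under both hypotheses. The two laws of $(\Pi,\omega)$ are therefore also at distance at least $7/8$.

The null law of the participants' data does not depend on $J$, and we take all expectations below under it. The likelihood ratio of these data is $\prod_{i\in\SA}(1+\tau\eta_{ai}v_{ij})$, where $\eta_{ai}=(2y_i-1)\sigma_iH_{ah_i}$. The factors with $i\in\SB$ contribute a Kullback--Leibler divergence of at most
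\[
\tau^2E|\SA\cap\SB|=n\tau^2n_B/N\to0 .
\]
By Pinsker's inequality, deleting them changes the ratio by $o(1)$ in mean absolute value. Thus, for large $n$ and every $J$,
\[
E\big|E(L_J\mid\Pi,\omega)-1\big|\ge3/2,\qquad\mbox{where }
L_J=\prod_{i\in\SA\setminus\SB}(1+\tau\eta_{ai}v_{ij}).
\]

Given $\omega$, the corresponding conditional expectation is at most two. With probability tending to one, $|\SA|\le2n$ and the participants lie in distinct cells. We can therefore fix a value of $\omega$ with these two properties for which, conditionally on $\omega$,
\[
\sum_JE\big|E(L_J\mid\Pi)-1\big|\ge Mr. \tag{A.10}
\]
Put $m=|\SA\setminus\SB|$. The message is now a function of the $m\times r$ matrix $V=(v_{ij})$ of independent random signs.

\medskip\no
{\em Step 2: convex truncation.} Let $T_J=\sum_{i\in\SA\setminus\SB}\eta_{ai}v_{ij}$, so that
\[
L_J=(1-\tau^2)^{m/2}\exp(T_J\,{\rm artanh}\,\tau).
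\]
Put $K=4\exp(2n\tau^2)$, which is bounded. Define $\tilde L_J$ by following this function of $T_J$ until it reaches $K$, and its tangent line thereafter. Then $\tilde L_J$ is convex in $T_J$, with slope between zero and $2K\tau$. Moreover, $0\le L_J-\tilde L_J\le L_J^2/K$ and $EL_J^2=(1+\tau^2)^m\le K/4$. It follows from (A.10) that
\[
\sum_JE\big|E(\tilde L_J\mid\Pi)-E\tilde L_J\big|\ge Mr/2. \tag{A.11}
\]

\no
{\em Step 3: concentration.} Since the cells are distinct, $\sum_a\eta_{ai}\eta_{ai'}=M\,1\{i=i'\}$. The linear map $V\mapsto(T_J)_J$ thus multiplies Euclidean norms by $\sqrt M$. Every sum $F$ of a subset of the $Mr$ functions $\tilde L_J$ is therefore convex in $V$, with Lipschitz constant at most $\nu=2K\tau M\sqrt r$.

We use the concentration inequality of Talagrand (1988) in the following standard form. There is an absolute constant $C_1$ such that every convex $\nu$-Lipschitz function $F$ of independent random signs satisfies $E\exp\{(F-EF)^2/(C_1\nu)^2\}\le2$. By Jensen's inequality, for any event $\mathcal E$,
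\[
|E(F\mid\mathcal E)-EF|\le C_1\nu\sqrt{\log\{2/P(\mathcal E)\}} .
\]
Let $\mathcal E$ be the event that the message takes a given value. Apply the bound to the sum of those $\tilde L_J$ whose means increase on conditioning on $\mathcal E$, and then to the sum of the others. Averaging over the message and using concavity of the square root, we see that the left side of (A.11) is at most $2C_1\nu\sqrt{1+b}$. Hence $1+b\ge r/(8C_1K\tau)^2\ge cnp$. \hfill$\Box$

\head{A.6 \ Proof of Theorem 3}
{\bf Part (a).} For $S\subset\{1,\dots,p\}$, write $z^S=\prod_{j\in S}z_j$. Round all transmitted numbers toward zero to multiples of $(nD_k)^{-2}$, and put $m=1+\lfloor ne_k^2\rfloor$.

The agency sends $\av{z^S}{B}$ for all $|S|\le k$, together with $m$ records drawn with replacement from $\SB$. The vendor computes $\hat\beta$, $\hat\theta_{\rm CAL}$ and the first term of (3.1). Let $P_k$ be the best approximating polynomial for $\phi$. On the cube, $P_k(x\T\hat\beta)$ is a bounded linear combination of the $z^S$ with $|S|\le k$. By Parseval's identity, the absolute values of its coefficients sum to $O(\sqrt{D_k})$. The tables therefore give $\av{P_k(x\T\hat\beta)}{B}$ with negligible error. Given the two samples, the subsample mean of $(\phi-P_k)(x\T\hat\beta)$ is unbiased for the rest of the second term of (3.1). Its variance is at most $e_k^2/m\le1/n$. Lemma 1 completes the argument.

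In the other direction, the vendor sends $\hat\beta$, $\av{x}{A}$, the residual tables $\av{\{y-\phi(x\T\hat\beta)\}z^S}{A}$ for $|S|\le k$, and $m$ records $(x_i,y_i)$ drawn with replacement from $\SA$. The agency computes $\hat\theta_{\rm PL}$ and the second term of (3.1). It recovers the first term in the same way, approximating $w$ in place of $\phi$ and multiplying the subsample mean by $\av{1}{A}=|\SA|/n$. Both messages have the stated length.

\medskip\no
{\bf Part (b).} Put $M^*=\min\{(p/(4k))^{k-1},\,A_k^2/(1200\eps)^2\}$. We show that $b\ge M^*/1600-1$. We may assume $M^*\ge1$, and we let $M$ be the largest power of two not exceeding $M^*$. Let $s$ be uniform on $\{-1,1\}^M$, and consider the experiments $J=(a,1)$.

If the agency sends, give the covariates the density $1+\sigma v_1s_h/2$ with respect to $P_0$. Let $\pi$ be $f$ divided by this density, and let $y$ have conditional mean $\phi(t_J)$. This satisfies $\xi$. If the vendor sends, use the density $w_J$, the propensity score $f/w_J$ and the response $y=(1+\sigma v_1s_h)/2$. This satisfies $q$. By (A.4), $\bar\mu$ equals
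\[
E_0\phi(t_J)+\tfrac12\phi_{[k]}M^{-1/2}Z_a(s)
\qquad\mbox{or}\qquad
\tfrac12+\tfrac12\zeta_kM^{-1/2}Z_a(s),
\]
respectively. By (A.3), the recipient can estimate $Z_a(s)$ as accurately as Lemma 3 requires.

Let $W_0$ consist of the common random numbers, $\SA$ and the covariates in $\SA$, and put $W=(\Pi,W_0)$. In both cases units participate with probability $f$, and participants have covariate law $P_0$. Hence $W_0$ is independent of $s$, and $I(s;W)\le b$. The law of $(s,W)$ does not depend on $a$, and the recipient's remaining data are independent of $s$ given $W$. Lemma 3 and Pinsker's inequality now give
\[
M/400\le\sum_hE\{E(s_h\mid W)^2\}\le2\sum_hI(s_h;W)\le2I(s;W)\le2b .
\]
Since $M\ge M^*/2$, the bound follows. \hfill$\Box$

\head{A.7 \ Proof of the Corollary}
For (i), let $k\to\infty$ so slowly that $D_k\le(p+1)^k\le\sqrt n$. Then $e_k\to0$, and Theorem 3(a) gives $o(np)$ bits.

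For (ii), the identity link has $e_1(\phi)=0$, so the agency needs only $O(p\log n)$ bits, and Theorem 1(c) gives the lower bound. In the other cases, take $\alpha$ from Lemma 2 when the agency sends, and $\alpha=1$ when the vendor sends. Choose an odd $k\sim\lambda\log n/\log\log n$, with $\lambda=1/(\rho-1+2\alpha)$. Then
\[
(p/(4k))^{k-1}=n^{\lambda(\rho-1)+o(1)},\qquad D_k\le(ep/k)^k=n^{\lambda(\rho-1)+o(1)} .
\]
Lemma 2 gives $nA_k^2\ge n^{1-2\alpha\lambda-o(1)}$ and $np\,e_k^2\le n^{1-2\alpha\lambda+o(1)}$. Since $1-2\alpha\lambda=\lambda(\rho-1)$, both parts of Theorem 3 give the exponent $\kappa=(\rho-1)/(\rho-1+2\alpha)$.

For (iii), suppose that $p/\log n\to\infty$. Fix $\eta>0$ and take an odd $k\sim\eta\log n$. For large $n$ we have $(p/(4k))^{k-1}\ge n$, and Lemma 2 gives $nA_k^2\ge n^{1-C\eta}$. Since $\eta$ is arbitrary, Theorem 3(b) gives $n^{1-o(1)}$. If $p=o(\log n)$, the agency sends all $2^p$ averages $\av{z^S}{B}$, rounded as in A.6. These determine the sample mean of every bounded function of $z$ with negligible error, and they take $n^{o(1)}$ bits. \hfill$\Box$

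\head{REFERENCES}
\rf Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004), ``An Information Statistics Approach to Data Stream and Communication Complexity,'' {\em Journal of Computer and System Sciences}, 68, 702--732.

\rf Chakrabarti, A., and Regev, O. (2012), ``An Optimal Lower Bound on the Communication Complexity of Gap-Hamming-Distance,'' {\em SIAM Journal on Computing}, 41, 1299--1317.

\rf Chen, J. Y., Feng, Y., Indyk, P., Kapralov, M., Kochetkova, E., and Prokhorov, B. (2026), ``Towards Tight Bounds for Streaming Attention,'' arXiv:2606.07205.

\rf Chen, Y., Li, P., and Wu, C. (2020), ``Doubly Robust Inference With Nonprobability Survey Samples,'' {\em Journal of the American Statistical Association}, 115, 2011--2021. References in the text are to the 2018 preprint, arXiv:1805.06432.

\rf Dagan, Y., and Shamir, O. (2018), ``Detecting Correlations with Little Memory and Communication,'' {\em Proceedings of the 31st Conference on Learning Theory}.

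\rf Deville, J.-C., and S\"arndal, C.-E. (1992), ``Calibration Estimators in Survey Sampling,'' {\em Journal of the American Statistical Association}, 87, 376--382.

\rf Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., and Wigderson, A. (2025), ``The Communication Complexity of Distributed Estimation,'' arXiv:2511.21015.

\rf Han, L., Hou, J., Cho, K., Duan, R., and Cai, T. (2021), ``Federated Adaptive Causal Estimation (FACE) of Target Treatment Effects,'' arXiv:2112.09313.

\rf Huggins, J. H., Adams, R. P., and Broderick, T. (2017), ``PASS-GLM: Polynomial Approximate Sufficient Statistics for Scalable Bayesian GLM Inference,'' {\em Advances in Neural Information Processing Systems}, 30.

\rf Kim, J. K., and Haziza, D. (2014), ``Doubly Robust Inference with Missing Data in Survey Sampling,'' {\em Statistica Sinica}, 24, 375--394.

\rf Kim, J. K., Park, S., Chen, Y., and Wu, C. (2021), ``Combining Non-probability and Probability Survey Samples Through Mass Imputation,'' {\em Journal of the Royal Statistical Society, Series A}, 184, 941--963.

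\rf Li, Y., Wang, R., and Woodruff, D. P. (2019), ``Tight Bounds for the Subspace Sketch Problem with Applications,'' arXiv:1904.05543.

\rf Liberty, E., Mitzenmacher, M., Thaler, J., and Ullman, J. (2016), ``Space Lower Bounds for Itemset Frequency Sketches,'' {\em Proceedings of the 35th ACM Symposium on Principles of Database Systems}; arXiv:1407.3740.

\rf Talagrand, M. (1988), ``An Isoperimetric Theorem on the Cube and the Kintchine--Kahane Inequalities,'' {\em Proceedings of the American Mathematical Society}, 104, 905--909.

\rf Yang, S., Kim, J. K., and Song, R. (2020), ``Doubly Robust Inference when Combining Probability and Non-probability Samples with High Dimensional Data,'' {\em Journal of the Royal Statistical Society, Series B}, 82, 445--465.

\end{document}
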